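# Minimax and adaptive estimation of the differential entropy over Besov balls, with and without an upper bound on the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, under the mean $\mathbb L_p$ error, the differential entropy of a density on $[0,1]^d$ that has a known positive lower bound and lies in a Besov ball $\mathbf B^s_{r,q}(M)$. If an upper bound is also known, one estimator attains the minimax exponent for all $s>0$ and $r,q\ge1$. The classical rate then holds exactly when $rs/d\ge\min(1/2,4s/(4s+d))$. Below this threshold, the minimax rate is $n^{-rs/d}e^{-\kappa\sqrt{\log n}}$ up to powers of $\log n$, with an explicit $\kappa$; for $s<1$ we find the exact power. Without the upper bound, and for $s<1$, the exact minimax rate is $n^{-1/2}+n^{-4s/(4s+d)}+(n\log n)^{-rs/d}$. It is attained adaptively when $r\le2$.

*Keywords:* entropy; adaptive estimation; minimax rate; Besov balls; polynomial approximation

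*Classification:* 62G07, 62G20

## 1. Introduction

Let $X_1,\dots,X_n$ be *iid* with density $f$ on $[0,1]^d$. We study the estimation of
$$H=H(f)=-\int_{[0,1]^d} f(x)\log f(x)\,dx .$$
Rates always refer to $(\mathbb E|\hat H-H|^p)^{1/p}$, $1\le p<\infty$.

[Chesneau *et al.* (2017)] plug a wavelet thresholding estimator into $H$. They assume that $f$ is bounded above and away from zero, and that $f\in\mathbf B^s_{r,q}(M)$ with $s>d/r$. Their rate is at best $(\log n/n)^{s/(2s+d)}$.

Faster rates are known. For smooth integral functionals over Hölder balls, the benchmark is $n^{-\gamma_0}$, where
$$\gamma_0=\min\Big(\frac12,\frac{4s}{4s+d}\Big);$$
see [Birgé and Massart (1995)], [Laurent (1996)] and [Kerkyacharian and Picard (1996)]. Adaptation costs a logarithm when $\gamma_0<1/2$, see [Efromovich and Low (1996)] and [Mukherjee *et al.* (2015)]. The quadratic functional over Besov balls with $r<2$ is treated by [Cai and Low (2005)] in the Gaussian model. When $f$ may vanish, [Han *et al.* (2020)] obtain the rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ over Lipschitz balls with $s\le2\le r<\infty$. They quote $n^{-\gamma_0}$ as the rate for densities bounded away from zero.

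We show that the answer depends on a second exponent, $\gamma=rs/d$, and on whether $f$ is bounded above. There are two contributions.

First, we keep both bounds on $f$ and remove the condition $s>d/r$. An adaptive estimator attains the optimal exponent $\min(\gamma,\gamma_0)$. This improves the theorem of [Chesneau *et al.* (2017)] by a power of $n$ throughout its range. When $\gamma<\gamma_0$, the rate contains a factor $e^{-\kappa\sqrt{\log n}}$, where $\kappa$ depends on the ratio of the two bounds. We determine $\kappa$ for every $s$, and the minimax risk up to constants for $s<1$. The minimax rate is thus settled for all Besov balls when $d\le2$.

Second, we remove the upper bound. For $s<1$ and all $r,q$, the minimax rate becomes $n^{-\gamma_0}+(n\log n)^{-\gamma}$. For $r\le2$, one estimator attains it with no loss.

Several tools are borrowed. Unbiased estimation of approximating polynomials and moment matching come from [Lepski *et al.* (1999)], [Jiao *et al.* (2015)] and [Wu and Yang (2016)]. Our cubic correction is in the spirit of [Kerkyacharian and Picard (1996)], the truncation in that of [Catoni (2012)], and the selection rule is a variant of [Goldenshluger and Lepski (2011)]. A factor $e^{-C\sqrt{\log n}}$ also appears in a lower bound of [Aronow and Lopatto (2026)] for variance estimation. The exact logarithms here require two further devices: a prior built from nested random phases, and a representation of $y\log y$ by Bessel functions.

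Section 2 gives a general upper bound. Section 3 presents the estimators and the main results, and Section 4 gives examples. The proofs are in Section 5.

## 2. A general upper bound

**2.1 Notations and assumptions.** Let $0<a<1<b<\infty$ be known. We consider

**(A1):** $f\ge a$ on $[0,1]^d$;

**(A2):** $f\le b$ on $[0,1]^d$.

Put $\varphi(y)=y\log y-y+1$, so that $H=-\int\varphi(f)$. Write $[z]_v=\max(-v,\min(z,v))$. The constants $c,C>0$ may depend on the fixed parameters, but not on $n$, $f$ or running indices. Throughout, $n$ is large enough.

We construct estimators from a Poisson process with intensity $nf/2$. To apply them to the sample, draw an independent Poisson variable $N$ of mean $n/2$, use $X_1,\dots,X_N$ if $N\le n$, and return $0$ otherwise. Since $H$ is bounded on the classes below, this adds $O(e^{-cn})$ to the risk.

**2.2 An auxiliary result.** The next result yields adaptive $\mathbb L_p$ bounds from second moments alone. In (i), the integrals may be finite sums.

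**Proposition 2.1.** (i) *For each index $\xi$, let $(Z_{\xi,Q})_Q$ be finitely many independent variables with $\sum_Q\mathbb EZ_{\xi,Q}^2\le Dv_\xi^2$. For a real weight $w$ and $u\ge1$, put*
$$\hat\Phi=\int w(\xi)\sum_Q[Z_{\xi,Q}]_{v_\xi/\sqrt u}\,d\xi,\quad \Phi=\int w(\xi)\sum_Q\mathbb EZ_{\xi,Q}\,d\xi,\quad V=\int|w(\xi)|v_\xi\,d\xi,$$
*and suppose that the last two integrals converge absolutely. Then*
$$\mathbb E\exp\big(\sqrt u\,|\hat\Phi-\Phi|/V\big)\le2e^{2Du}.\tag{2.1}$$

(ii) *Suppose that $(\hat H_\ell,H_\ell,V_\ell)$ satisfies* (2.1) *with $u=\ell+1$, for $0\le \ell\le\ell_{\max}$. Let $t_\ell=A_\ell\sqrt{\ell+1}\,V_\ell$ be positive and nondecreasing, and let $\hat\ell$ minimize*
$$\mathrm{cr}(\ell)=\max_{\ell'\ge\ell}\big(|\hat H_{\ell'}-\hat H_\ell|-2t_{\ell'}\big)_++2t_\ell .$$
*Then*
$$\big(\mathbb E|\hat H_{\hat\ell}-H|^p\big)^{1/p}\le5\min_\ell\Big(t_\ell+\max_{\ell'\ge\ell}|H_{\ell'}-H|\Big)+C_p\Big(\sum_\ell V_\ell^pe^{(2D-A_\ell)(\ell+1)}\Big)^{1/p}.$$

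## 3. Adaptive estimators

**3.1 Multiresolution projections.** Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $K_j=2^{jd}$ dyadic cubes. Let $E_j$ be the Haar projection, which averages over these cubes. Let $P_j$ be the orthogonal projection on the piecewise polynomials of degree at most $d$ on $\mathcal D_j$, and let $P_\infty$ be the identity. The kernels of $E_j$ and $P_j$ vanish unless both arguments lie in the same cube. They are bounded by $K_j$ and $CK_j$ respectively.

**3.2 Besov balls.** Let $s,M>0$, $r,q\in[1,\infty]$ and $R=\lfloor s\rfloor+1$. Let $\omega_R(f,t)_r$ be the $\mathbb L_r([0,1]^d)$ modulus of smoothness of order $R$. We write $f\in\mathbf B^s_{r,q}(M)$ if
$$\big\|\big(2^{js}\omega_R(f,2^{-j})_r\big)_{j\ge0}\big\|_{\ell_q}\le M .$$
Up to the value of $M$, this is the usual condition on the coefficients of a density in a sufficiently regular wavelet basis.

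Let $\mathcal F_\infty$ be the set of densities in this ball that satisfy **(A1)**, and $\mathcal F_b$ the subset that also satisfies **(A2)**. Put
$$\mathcal R(\hat H,\mathcal F)=\sup_{f\in\mathcal F}\big(\mathbb E|\hat H-H|^p\big)^{1/p},\qquad\mathcal R_n(\mathcal F)=\inf_{\hat H}\mathcal R(\hat H,\mathcal F).$$
We distinguish three zones: *regular* ($\gamma\ge\gamma_0=1/2$), *dense* ($\gamma\ge\gamma_0$ and $\gamma_0<1/2$) and *sparse* ($\gamma<\gamma_0$). Set
$$\sigma=\frac sd,\qquad\rho=e^{-\tau}=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad\zeta=\frac{r+\gamma-2}2+\frac14\Big(1-\frac rq\Big)_+ .$$
In the sparse zone we have $r<4$, and we set
$$\kappa=2\sqrt{\tau\gamma(1-2\gamma)} .$$

**3.3 Estimation under (A1) and (A2).** Fix an integer $m\ge2$. Expand $\varphi^{(m)}$ in Chebyshev polynomials of $[a,b]$. For $k\ge m$, let $\psi_k$ be the polynomial whose $m$-th derivative is the term of degree $k-m$ in this expansion. Its lower derivatives at $1$ are those of $\varphi$ if $k=m$, and zero otherwise. Thus $\varphi=\sum_{k\ge m}\psi_k$ on $[a,b]$. Put
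$$T_k(x,y)=\sum_{i<m}\psi_k^{(i)}(x)\frac{(y-x)^i}{i!}.$$

Let $m\le k\le(\log n)^2$, and let $\ell\ge0$ satisfy $K_\ell\le n$. Put $c_0=\min(1,(b-a)^2\tau^3/(1728b))$. Let $j_0$ be the largest integer with $K_{j_0}\le c_0n/k$, and put
$$\lambda=\Big\lfloor\frac{\ell}{k+m^2}\Big\rfloor,\quad j_1=j_0+\lambda,\quad j_2=j_0+(m+1)\lambda,\quad\ell_i=\Big\lfloor\frac\ell{i-1}\Big\rfloor\quad(i\ge2).$$
With $g=f-P_{j_0}f$ and $g_i=P_{j_0+\ell_i}f-P_{j_0}f$, define
$$S_0=1,\qquad S_1=g,\qquad S_i=g_i^i+ig_i^{i-1}(g-g_i)\quad(i\ge2).$$
We approximate $\psi_k(f)$ by
$$U_k=\sum_{i<m}\frac{\partial_y^iT_k(E_{j_0}f,P_{j_0}f)}{i!}S_i+T_k(E_{j_1}f,E_{j_2}f)-T_k(E_{j_0}f,E_{j_2}f).\tag{3.1}$$

For $Q\in\mathcal D_{j_0}$, the integral $\int_QU_k$ is a finite sum $\sum_i\int_{Q^i}h_if^{\otimes i}$ with known bounded kernels $h_i$. It has the unbiased estimator
$$Z_{k,Q}=\sum_i(2/n)^i\sum\nolimits_{\ne}h_i,\tag{3.2}$$
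where $\sum_{\ne}$ runs over the ordered $i$-tuples of distinct points of the process in $Q$. Put $v_k=\rho^{k/2}\sqrt{K_\ell/n}$ and
$$\hat H_{\ell,u}=-\sum_k\sum_Q[Z_{k,Q}]_{v_k/\sqrt u},\qquad H_\ell=-\sum_k\int U_k,\qquad V_\ell=\sum_kv_k .$$
The estimator $\hat H^{(m)}$ is selected among the $\hat H_{\ell,\ell+1}$ by Proposition 2.1(ii), with $A_\ell$ equal to a large constant $A=A(a,b,d,m,p)$. Given $m$, it does not depend on $s,r,q,M$.

**Theorem 3.1.** *Let $m=\max(4,d)$. For all $s,M>0$ and $r,q\in[1,\infty]$,*
$$\mathcal R(\hat H^{(m)},\mathcal F_b)\le C\begin{cases}n^{-1/2}&\text{in the regular zone},\\ (\sqrt{\log n}/n)^{4s/(4s+d)}&\text{in the dense zone},\\ n^{-\gamma}e^{-\kappa\sqrt{\log n}}(\log n)^{m/2}&\text{in the sparse zone}.\end{cases}$$
*In the sparse zone with $s<1$, the choice $m=\max(2,\lceil r\rceil)$ gives the last bound with $(\log n)^\zeta$ in place of $(\log n)^{m/2}$. In the dense zone, $\mathcal R(\hat H_{\ell,1},\mathcal F_b)\le Cn^{-\gamma_0}$ for some $\ell$ depending on $s$.*

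**3.4 Estimation under (A1) alone.** Polynomials are now replaced by dilates of
$$\Psi(y)=1-2\mathsf J(y)+\mathsf J(2y),\qquad\mathsf J(y)=J_0(2\sqrt y)=\sum_{h\ge0}\frac{(-y)^h}{h!^2}.$$
All derivatives of $\Psi$ are bounded on $[0,\infty)$, and $|\Psi(y)|\le C\min(1,y^2)$.

**Lemma 3.1.** *There are $c_1,c_2\in\mathbb R$ and a function $w$, depending only on $a$, such that*
$$\varphi(y)=c_1+c_2y+\int_0^\infty\Psi(\xi y)w(\xi)\,d\xi\qquad(y\ge a),$$
*and $|w(\xi)|\le C_N\,\xi^{-2}\log(2+1/\xi)(1+\xi)^{-N}$ for every $N$.*

Fix $m\in\{2,3,4\}$, $z_0\ge1$ and $\ell\ge 0$ with $K_\ell\le n$. For $0<\xi\le n/2$, let $j$ be the largest integer such that $z:=2\xi K_j/n\le z_0$. With $\mathsf L_N$ the Laguerre polynomials, put
$$\Gamma(N)=1-2\mathsf L_N(z)+\mathsf L_N(2z).$$
Let $\Delta$ be the forward difference in $N$, and $N_Q$ the number of points in $Q\in\mathcal D_j$. Define
$$Z_{\xi,Q}=|Q|\Gamma(N_Q)+\sum_{i=2}^{m-1}\frac{|Q|^i}{i!}\Delta^i\Gamma(N_Q-i)\sum\nolimits_{\ne}h_i,\qquad h_i(y)=\int_Q\prod_{l=1}^i(E_{j+\ell_i}-E_j)(x,y_l)\,dx,$$
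where the $i$-th term is zero if $N_Q<i$. Finally, put
$$\tilde H_{z_0,\ell,u}=-c_1-c_2-\int_0^{n/2}w(\xi)\sum_Q[Z_{\xi,Q}]_{v_\xi/\sqrt u}\,d\xi,\qquad v_\xi=\frac{\xi(1+\xi)e^{z_0}}{\log^3(2+1/\xi)}\sqrt{\frac{K_\ell}n}.$$

For the adaptive version, take $m=2$. Select $\tilde H$ among the $\tilde H_{l+1,0,l+1}$, $0\le l\le\log n$, by Proposition 2.1(ii) with $A_l=\sqrt{l+1}$. This estimator uses only histogram counts, and the only parameters it needs are $a$ and $d$.

**Theorem 3.2.** *Let $0<s<1$, $M>0$ and $r,q\in[1,\infty]$. For suitable $m,z_0,\ell$,*
$$\mathcal R(\tilde H_{z_0,\ell,1},\mathcal F_\infty)\le C\big(n^{-\gamma_0}+(n\log n)^{-\gamma}\big).$$
*If $r\le2$, the adaptive estimator $\tilde H$ satisfies the same bound.*

**3.5 Optimality.** The lower bounds need no restriction on $s$.

**Theorem 3.3.** *Let $s,M>0$ and $r,q\in[1,\infty]$.*

(i) *We have $\mathcal R_n(\mathcal F_\infty)\ge\mathcal R_n(\mathcal F_b)\ge cn^{-\gamma_0}$. If $s<d/4$ and an estimator has risk $O(n^{-\beta})$ at the uniform density for some $\beta>\gamma_0$, then its risk over $\mathcal F_b$ is at least $c(\sqrt{\log n}/n)^{4s/(4s+d)}$.*

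(ii) *In the sparse zone, $\mathcal R_n(\mathcal F_\infty)\ge c(n\log n)^{-\gamma}$.*

(iii) *In the sparse zone, $\mathcal R_n(\mathcal F_b)\ge cn^{-\gamma}e^{-\kappa\sqrt{\log n}}(\log n)^\zeta$.*

Thus $\mathcal R_n(\mathcal F_b)\asymp n^{-\gamma_0}$ if and only if $\gamma\ge\gamma_0$, and the logarithm paid for adaptation in the dense zone is necessary. In the sparse zone with $s<1$,
$$\mathcal R_n(\mathcal F_b)\asymp n^{-\gamma}e^{-\kappa\sqrt{\log n}}(\log n)^\zeta,\qquad\mathcal R_n(\mathcal F_\infty)\asymp(n\log n)^{-\gamma}.$$

**Remark 3.1.** Two questions remain open for $s\ge1$. One is the power of $\log n$ for $\mathcal F_b$ in the sparse zone; this case requires $d\ge3$. The other is a matching upper bound for $\mathcal F_\infty$ in general.

## 4. Examples

Take $d=1$, $a=1/2$ and $b=2$, so that $\tau=\log3$.

| Class | $(s,r,q)$ | [Chesneau *et al.* (2017)] | Minimax rate |
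|---|---|---|---|
| $\mathcal F_b$ | $(1,\infty,\infty)$ | $(\log n/n)^{1/3}$ | $n^{-1/2}$ |
| $\mathcal F_b$ | $(1/2,2,\infty)$ | not covered | $n^{-1/2}$ |
| $\mathcal F_b$ | $(1/8,\infty,\infty)$ | $(\log n/n)^{1/10}$ | $n^{-1/3}$ |
| $\mathcal F_b$ | $(1/8,2,2)$ | not covered | $n^{-1/4}e^{-\sqrt{(\log3)(\log n)/2}}(\log n)^{1/8}$ |
| $\mathcal F_\infty$ | $(1/8,2,2)$ | not covered | $(n\log n)^{-1/4}$ |

The second class contains step densities. The last two rows show that the classical rate, here $n^{-1/3}$, fails even on Sobolev balls.

## 5. Proofs

**Proof of Proposition 2.1.** (i) We have $|[y]_1-y|\le y^2$ for all $y$, and $e^t\le1+t+t^2$ for $|t|\le1$. Hence $\mathbb Ee^{\pm([Y]_1-\mathbb EY)}\le e^{2\mathbb EY^2}$. Apply this to $Y=\sqrt uZ_{\xi,Q}/v_\xi$ and multiply over $Q$. This gives (2.1) for a single index. Jensen's inequality for the probability $|w(\xi)|v_\xi\,d\xi/V$ gives the general case.

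(ii) Put $\Xi=\max_\ell(|\hat H_\ell-H_\ell|-t_\ell)_+$ and $b_\ell=\max_{\ell'\ge\ell}|H_{\ell'}-H|$. Then
$$\mathrm{cr}(\ell)\le2(b_\ell+\Xi+t_\ell),\qquad|\hat H_{\hat\ell}-\hat H_\ell|\le\mathrm{cr}(\hat\ell)+\mathrm{cr}(\ell)\le2\,\mathrm{cr}(\ell).$$
So $|\hat H_{\hat\ell}-H|\le5(b_\ell+\Xi+t_\ell)$. By (2.1) and $y_+^p\le C_pe^y$, we have $\mathbb E\Xi^p\le C_p\sum_\ell V_\ell^pe^{(2D-A_\ell)(\ell+1)}$. □

**Proof of Theorem 3.1.** Let $\|\cdot\|$ be the supremum norm on $[a,b]$. Parametrize this interval by
$$y(\theta)=\frac{a+b}2+\frac{b-a}2\cos\theta=\beta_0|1+\rho e^{\mathrm i\theta}|^2,\qquad\beta_0=\frac{(\sqrt a+\sqrt b)^2}4 .\tag{5.1}$$
The function $\varphi^{(m)}$ is a multiple of $y^{1-m}$. Multiplying the binomial series of $(1+\rho e^{\pm\mathrm i\theta})^{1-m}$ shows that its $k$-th Chebyshev coefficient is $O((k+1)^{m-2}\rho^k)$. The $k$-th Chebyshev polynomial has a primitive of size $O(1/(k+1))$. Hence
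$$\|\psi_k^{(m)}\|\le Ck^{m-2}\rho^k,\qquad\|\psi_k^{(i)}\|\le Ck^{m-3}\rho^k\quad(i<m).\tag{5.2}$$
Taylor's formula at orders $m-1$ and $m$ then gives, for $x,y\in[a,b]$ and $\mu\in[m-1,m]$,
$$|\psi_k(y)-T_k(x,y)|\le Ck^{\mu-2}\rho^k|y-x|^\mu.\tag{5.3}$$

**Lemma 5.1.** *Let $f\in\mathcal F_b$ with $r\le m$, $rs<m$ and $\gamma\le1$. Put $\Lambda=\log K_\ell$. Then*
$$|H_\ell-H|\le C\Big(n^{-1}+(nK_\ell)^{-2\sigma}+n^{-\gamma}(1+\Lambda)^{m/2}e^{-2\sqrt{\tau\gamma\Lambda}}\Big).$$
*If also $s<1$ and $r\ge m-1$, the exponent $m/2$ may be replaced by $\zeta$.*

*Proof.* We use the Whitney estimates (see [DeVore and Popov (1988)])
$$\|f-P_jf\|_r\le C\omega_R(f,2^{-j})_r\quad(R\le d+1),\qquad\|f-E_jf\|_\nu\le C\omega_1(f,2^{-j})_\nu .$$
Since $f$ is bounded, $\omega_R(f,t)_m\le Ct^{rs/m}$. As $rs/m<1$, Marchaud's inequality gives the same bound for $\omega_1(f,t)_m$. Thus, with $\theta_\nu=\min(\sigma,\gamma/\nu)$,
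$$\|f-E_jf\|_m\le CK_j^{-\gamma/m},\qquad\|f-P_jf\|_\nu\le CK_j^{-\theta_\nu}\quad(1\le\nu<\infty).\tag{5.4}$$

The terms $k>(\log n)^2$ contribute $O(1/n)$. For the others, put $W(y)=T_k(E_{j_1}f,y)-T_k(E_{j_0}f,y)$. Then $\psi_k(f)-U_k=F_1+F_2+F_3$, where
$$F_1=\psi_k(f)-T_k(E_{j_1}f,f),\qquad F_2=W(f)-W(E_{j_2}f),$$
$$F_3=\sum_{i=2}^{m-1}\frac{\partial_y^iT_k(E_{j_0}f,P_{j_0}f)}{i!}(g^i-S_i).$$

*Upper bound for $F_1$.* Write $h=k+m^2$ and $h_*=\sqrt{\gamma\Lambda/\tau}$. We have $K_{j_1}\asymp(n/h)e^{\Lambda/h}$ and
$$\tau h+\gamma\Lambda/h=2\sqrt{\tau\gamma\Lambda}+\tau(h-h_*)^2/h .$$
With $\eta_j=K_j^\gamma\|f-E_jf\|_\mu^\mu$, (5.3) yields
$$\sum_k\|F_1\|_1\le Cn^{-\gamma}e^{-2\sqrt{\tau\gamma\Lambda}}\sum_hh^{\mu+\gamma-2}e^{-\tau(h-h_*)^2/h}\eta_{j_1}.\tag{5.5}$$
Take $\mu=m$ for the first assertion and $\mu=r$ for the second. In both cases $\eta$ is bounded, so we may assume that $h_*$ is large. The indices outside $[h_*/2,2h_*]$ contribute $O(e^{-ch_*})$ to the last sum. For $\mu=m$, the others contribute $O(h_*^{m+\gamma-3/2})=O(\Lambda^{m/2})$.

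For $\mu=r$ and $s<1$, the sequence $\eta$ is bounded in $\ell_{q/r}$. Moreover,
$$j_1=d^{-1}\log_2(n/h)+\ell/h+O(1),\qquad\ell\asymp h_*^2 .$$
So $j_1$ takes each value a bounded number of times as $h$ runs through $[h_*/2,2h_*]$. The Gaussian weights have width of order $h_*^{1/2}$. Hölder's inequality therefore bounds the last sum in (5.5) by $Ch_*^{r+\gamma-2+(1-r/q)_+/2}\le C\Lambda^\zeta$.

*Upper bound for $F_2$.* Comparing both terms of $W'$ with $\psi_k'$ gives, for $y\in[a,b]$,
$$|W'(y)|\le Ck^{m-2}\rho^k\big(|y-E_{j_1}f|^{m-1}+|y-E_{j_0}f|^{m-1}\big).$$
By Hölder's inequality and (5.4),
$$\|F_2\|_1\le Ck^{m-2}\rho^kK_{j_0}^{-\gamma(m-1)/m}K_{j_2}^{-\gamma/m}\le Ck^C\rho^kn^{-\gamma}e^{-(1+1/m)\gamma\Lambda/h}.$$
As above, the sum over $k$ is at most $Cn^{-\gamma}(1+\Lambda)^Ce^{-2\sqrt{(1+1/m)\tau\gamma\Lambda}}$. Both claimed bounds absorb this.

*Upper bound for $F_3$.* The functions $P_{j_0}f,g,g_i$ are uniformly bounded, and
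$$|g^i-S_i|\le C(|g|+|g_i|)^{i-2}(g-g_i)^2.\tag{5.6}$$
By Hölder's inequality and (5.4), the integral of (5.6) is at most a constant times
$$(K_{j_0}K_\ell)^{-2\theta_2}\quad(i=2),\qquad(K_{j_0}^3K_\ell)^{-\theta_3}\quad(i=3),\qquad(K_{j_0}^4K_\ell^{2/m})^{-\theta_4}\quad(i\ge4).$$
Consider the two possible values of each $\theta_\nu$, and use $K_\ell\le n$. This gives
$$\|F_3\|_1\le Ck^C\rho^k\big((nK_\ell)^{-2\sigma}+n^{-\gamma}e^{-\gamma\Lambda/(2m)}\big).$$
Summing over $k$ proves the lemma. □

**Lemma 5.2.** *Under* **(A1)** *and* **(A2)**, *$\sum_Q\mathbb EZ_{k,Q}^2\le Dv_k^2$ with $D=D(a,b,d,m)$.*

*Proof.* Let $F$ be a polynomial functional, and expand it as $F(f+e)=\sum_N\int h_{N,f}\,e^{\otimes N}$. Its estimator (3.2) satisfies
$$\mathbb E\hat F^2\le\sum_{N\ge0}N!\,(2/n)^N\int h_{N,f}^2\,f^{\otimes N}.\tag{5.7}$$
For symmetric kernels, equality holds by the variance formula for Poisson $U$-statistics [Reitzner and Schulte (2013)]. Symmetrization can only decrease the right side.

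By (5.2), $U_k$ is a sum of a bounded number of terms
$$\pi(E_jf)\prod_{h=1}^tO_hf,\qquad t<m,\quad j\in\{j_0,j_1\}.$$
Here $\pi$ is a polynomial of degree at most $k$ with $\|\pi\|\le Ck^m\rho^k$. Each $O_h$ is $E_{l_h}$ or $P_{l_h}$, with $l_1\ge\dots\ge l_t\ge j$, and only $l_1$ may be infinite. Put $\Pi=\prod_{h\ge2}(1+K_{l_h}/n)$. Every term satisfies
$$(K_j/K_{j_0})^k\,\Pi\le CK_\ell.\tag{5.8}$$
Indeed, the terms containing $S_i$ have $j=j_0$, with $\Pi\le C$ if $i\le1$ and $\Pi\le CK_{\ell_i}^{i-1}$ otherwise. For the remaining terms, the left side is at most $CK_\lambda^{k+(m+1)(m-2)}$.

Integrate one term over $Q$, replace $f$ by $f+e$, and expand. We get at most $2^m(k+1)$ forms
$$\int_Q\frac{\pi^{(i)}(E_jf)}{i!}\prod_{h\notin S}O_hf\cdot(E_je)^i\prod_{h\in S}O_he,\qquad S\subset\{1,\dots,t\}.$$
Suppose $N=i+|S|\ge1$, and let $l'_1\ge\dots\ge l'_N$ be the levels of the operators acting on $e$. The kernel of the form is bounded by
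$$C\frac{\|\pi^{(i)}\|}{i!}\mathbf 1_Q(y_1)\prod_{h=2}^NK_{l'_h}\mathbf 1\{y_h,y_1\text{ lie in the same cube of }\mathcal D_{l'_h}\}.$$
Now $N!\le Ck^mi!$, and both $1/n$ and $1/K_j$ are at most $|Q|$. So the form contributes to (5.7) at most
$$Ck^m|Q|^2\,\Pi\,\frac{\|\pi^{(i)}\|^2}{i!}\Big(\frac{2bK_j}n\Big)^i.$$
This also holds for $N=0$.

V. Markov's inequality gives $\|\pi^{(i)}\|\le(2k^2/(b-a))^i\|\pi\|/i!$. By the choice of $c_0$,
$$\frac{\|\pi^{(i)}\|^2}{i!}\Big(\frac{2bK_j}n\Big)^i\le\|\pi\|^2\Big(\frac{(\tau k/6)^i}{i!}\Big)^3\Big(\frac{K_j}{K_{j_0}}\Big)^i\le\|\pi\|^2\rho^{-k/2}\Big(\frac{K_j}{K_{j_0}}\Big)^k.$$
Combine this with (5.8), the Cauchy–Schwarz inequality over the forms, and $\sum_Q|Q|^2\le Ck/n$. The total is at most $Ck^C\rho^{3k/2}K_\ell/n\le Dv_k^2$. □

*End of the proof.* For fixed $k$, the $Z_{k,Q}$ are independent. Take $A\ge2D+pd$. The last term in Proposition 2.1(ii) is then $O(n^{-1/2})$. The bound of Lemma 5.1 is nonincreasing in $\ell$ up to a constant factor. So, under the conditions of that lemma, for every $\ell$,
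$$\mathcal R(\hat H^{(m)},\mathcal F_b)\le C\Big(\sqrt{(\ell+1)K_\ell/n}+(nK_\ell)^{-2\sigma}+n^{-\gamma}(1+\Lambda)^{m/2}e^{-2\sqrt{\tau\gamma\Lambda}}\Big).$$
Under its additional conditions, $\zeta$ replaces $m/2$.

In the regular zone, the Besov embeddings let us replace $r$ by $r'=\min(r,2)$ and $s$ by $d/(2r')$. The lemma applies, and $\ell=0$ gives $n^{-1/2}$.

In the dense zone, replace $r$ by $\min(r,4)$. Then $\gamma_0\le\gamma<1$, and the lemma applies. Take $nK_\ell\asymp(n^2/\log n)^{1/(4\sigma+1)}$. For $\hat H_{\ell,1}$, (2.1) gives the same bound without the factor $\sqrt{\ell+1}$, and we take $nK_\ell\asymp n^{2/(4\sigma+1)}$.

In the sparse zone, the lemma applies to both stated choices of $m$. Take
$$\Lambda=(1-2\gamma)\log n-2(\kappa+1)\sqrt{\log n}+O(1).$$
The first term is $O(\sqrt{\log n}\,n^{-\gamma}e^{-(\kappa+1)\sqrt{\log n}})$. The second is $n^{-4\sigma(1-\gamma)+o(1)}$, and $4\sigma(1-\gamma)>\gamma$. Both are negligible. In the third, $2\sqrt{\tau\gamma\Lambda}=\kappa\sqrt{\log n}+O(1)$. □

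**Proof of Lemma 3.1.** Differentiating twice shows that, up to an affine function, $\varphi(y)$ equals
$$\int_0^1(e^{-ty}-1+ty)t^{-2}dt+\int_1^\infty e^{-ty}t^{-2}dt .$$
Put $\Psi_0(y)=\mathsf J(y)-1+y$. Since $e^{-ty}=\int_0^\infty\mathsf J(\xi y)t^{-1}e^{-\xi/t}d\xi$, the first integral equals $\int_0^\infty\Psi_0(\xi y)e^{-\xi}(\xi^{-1}+\xi^{-2})\,d\xi$.

Multiply the second integral by a smooth cutoff equal to $0$ on $[0,a/2]$ and to $1$ on $[a,\infty)$. With $y=|x|^2$, this is a radial Schwartz function on $\mathbb R^2$. By Fourier inversion, it is an integral of $\mathsf J(\xi y)$ against a bounded, rapidly decreasing weight.

So on $[a,\infty)$, $\varphi$ is an affine function plus $\int\Psi_0(\xi y)w_0(\xi)\,d\xi$, where $|w_0(\xi)|\le C_N\xi^{-2}(1+\xi)^{-N}$. Finally, $\Psi(y)=\Psi_0(2y)-2\Psi_0(y)$ gives $\Psi_0(y)=\sum_{i\ge1}2^{i-1}\Psi(2^{-i}y)$. Take $w(\xi)=\sum_{i\ge1}2^{2i-1}w_0(2^i\xi)$. The sum of the absolute values obeys the stated bound, which also justifies the interchange. □

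**Proof of Theorem 3.2.** By embedding we may assume $r\le4$. Take $m=\max(2,\lceil r\rceil)$, so that $m-1\le r\le m$. On $\mathcal F_\infty$ we have $\|f-E_jf\|_r\le CK_j^{-\sigma}$ and $\|f\|_r\le C$. By the Sobolev embedding, $\|f\|_\nu\le C$ for some $\nu\in(1,2]$. Note that $K_j\asymp z_0n/\xi$.

*Bias.* For $N$ Poisson with mean $\mu$, the formula $\mathsf L_N(z)=\sum_h\binom Nh(-z)^h/h!$ gives $\mathbb E\Gamma(N)=\Psi(z\mu)$. Differentiating in $\mu$ gives $\mathbb E\Delta^i\Gamma(N)=z^i\Psi^{(i)}(z\mu)$. Conditioning on $N_Q$, we obtain
$$\sum_Q\mathbb EZ_{\xi,Q}=\int\Big(\Psi(\xi E_jf)+\sum_{i=2}^{m-1}\frac{\xi^i}{i!}\Psi^{(i)}(\xi E_jf)\,g_i^i\Big),$$
where now $g=f-E_jf$ and $g_i=E_{j+\ell_i}f-E_jf$.

Expand $\Psi(\xi f)$ at $\xi E_jf$ to degree $m-1$. The remainder is at most $C|\xi g|^r$. Both $g$ and $g_i^{i-1}(g-g_i)$ have mean zero on each $Q$. Use (5.6) and Hölder's inequality in $\mathbb L_i$, which is possible because $i\le r$. With $K_\ell\le n$, we get
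$$\Big|\sum_Q\mathbb EZ_{\xi,Q}-\int\Psi(\xi f)\Big|\le C\xi^{r+\gamma}(z_0n)^{-\gamma}+C\sum_{i=2}^{m-1}\xi^{i+i\sigma}(nK_\ell)^{-2\sigma}.\tag{5.9}$$
This is integrable against $|w|$, since $r+\gamma>1$. The omitted range $\xi>n/2$ contributes $O(1/n)$.

*Second moments.* We have $\Delta^i\mathsf L_N(z)=(-z)^i\frac{N!}{(N+i)!}\mathsf L_N^{(i)}(z)$, where $\mathsf L_N^{(i)}$ is the generalized Laguerre polynomial. The normalization of the Poisson–Charlier polynomials [Szegő (1975), §2.81] reads
$$\sum_{i\ge-N}\frac{N!}{(N+i)!}z^ie^{-z}\mathsf L_N^{(i)}(z)^2=1 .$$
Keeping one term, we find
$$|\Delta^i\Gamma(N)|^2\le Cz^ie^{2z_0}\frac{N!}{(N+i)!}\qquad(0\le i\le3).\tag{5.10}$$

Now $\Gamma(0)=\Gamma(1)=0$, $\mathbb P(N_Q\ge2)\le(\mathbb EN_Q)^\nu$ and $n|Q|\le C\xi$. Therefore
$$\sum_Q|Q|^2\,\mathbb E\Gamma(N_Q)^2\le Ce^{2z_0}\xi^{1+\nu}\|f\|_\nu^\nu/n .$$

For $i\ge2$, use $(\sum_{\ne}h_i)^2\le\frac{N_Q!}{(N_Q-i)!}\sum_{\ne}h_i^2$. The factorials cancel against those of (5.10). So the $i$-th term of $Z_{\xi,Q}$ has second moment at most $Ce^{2z_0}\xi^i|Q|^i\int h_i^2f^{\otimes i}$. Furthermore,
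$$\|h_i\|_\infty\le C|Q|^{1-i}K_\ell,\qquad\int|h_i|f^{\otimes i}\le\int_Q(E_{j+\ell_i}f+E_jf)^i .$$
The sum over $Q$ is thus at most $Ce^{2z_0}\xi^{i+1}K_\ell\|f\|_i^i/n$. Altogether,
$$\sum_Q\mathbb EZ_{\xi,Q}^2\le Dv_\xi^2,\qquad\int|w(\xi)|v_\xi\,d\xi\le Ce^{z_0}\sqrt{K_\ell/n},$$
where $D$ depends only on the class.

*Choice of the parameters.* Take $K_\ell\asymp n^{1-2\gamma_0}$. By (2.1) and (5.9),
$$\mathcal R(\tilde H_{z_0,\ell,1},\mathcal F_\infty)\le C\big((z_0n)^{-\gamma}+e^{z_0}n^{-\gamma_0}\big).$$
Take $z_0=1$ if $\gamma\ge\gamma_0$, and $z_0=\frac12(\gamma_0-\gamma)\log n$ otherwise.

If $r\le2$, the sum in (5.9) is empty. Since $A_l\to\infty$, the last term in Proposition 2.1(ii) is $O(n^{-1/2})$ for every $D$ and $p$. Hence
$$\mathcal R(\tilde H,\mathcal F_\infty)\le C\min_l\Big((l+1)e^ln^{-1/2}+((l+1)n)^{-\gamma}\Big).$$
Take $l=0$ if $\gamma\ge1/2$, and $l=\lfloor\frac14(1-2\gamma)\log n\rfloor$ otherwise. □

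**Proof of Theorem 3.3.** Let $G=\sum_QG_Q$, where the $G_Q$ are smooth and supported inside disjoint cubes $Q$. Suppose that $\|\partial^\alpha G_Q\|_\infty\le A_Q2^{l|\alpha|}$ for $|\alpha|\le R$. Bounding differences by values or by derivatives gives
$$2^{l's}\omega_R(G,2^{-l'})_r\le C2^{ls}\Big(\sum_Q|Q|A_Q^r\Big)^{1/r}2^{-\min(s,R-s)|l-l'|}.\tag{5.11}$$
Below, $\delta>0$ is a small constant and $L=\log n$.

**Part (i).** These arguments are classical. Let $\chi\ne0$ be smooth, supported inside the unit cube, with integral zero. For small fixed $t>0$, the densities $1+t\chi$ and $1+(t+n^{-1/2})\chi$ lie in $\mathcal F_b$. Their entropies differ by at least $cn^{-1/2}$, and their sample laws have bounded $\chi^2$ divergence. This gives the bound $cn^{-1/2}$.

For $\sigma<1/4$, consider $1+\delta K_j^{-\sigma}\sum_{Q\in\mathcal D_j}\pm\chi_Q$, with independent uniform signs and $\chi_Q$ the copy of $\chi$ on $Q$. These densities lie in $\mathcal F_b$ and have $H\le-2cK_j^{-2\sigma}$. The likelihood ratio of the mixture $\bar{\mathbb P}$ to the uniform law $\mathbb P_0$ has second moment at most $\exp(Cn^2K_j^{-4\sigma-1})$. So the event $B=\{\hat H\le-cK_j^{-2\sigma}\}$ satisfies
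$$\bar{\mathbb P}(B)^2\le\mathbb P_0(B)\exp(Cn^2K_j^{-4\sigma-1}).$$
With $K_j^{4\sigma+1}\asymp n^2$, the probabilities $\mathbb P_0(B)$ and $\bar{\mathbb P}(B^c)$ cannot both be small. This gives $cn^{-\gamma_0}$. For the last assertion, take $K_j^{4\sigma+1}\asymp n^2/(\eta L)$. Then $\bar{\mathbb P}(B)^2\le Cn^{\gamma_0-\beta+C\eta}\to0$ for small fixed $\eta$, and the bound follows.

**A testing principle.** For a function $G>-1$, put $f_G=(1+G)/(1+\int G)$. Then
$$-H(f_G)=\frac{\int\varphi(1+G)-\varphi(1+\int G)}{1+\int G},\qquad0\le\varphi(1+t)\le t^2 .\tag{5.12}$$
Suppose that two priors $\mu_\pm$ on $G$ and two numbers $h_\pm$ with $h_+-h_-\ge\Delta_n$ satisfy the following.

- **(T1)** With $\mu_\pm$-probability tending to one, $f_G\in\mathcal F$, $|\int G|\le1/4$ and $|H(f_G)+h_\pm|\le\Delta_n/4$.
- **(T2)** The total variation distance between the two mixtures of Poisson processes with intensity $2n(1+G)$ tends to zero.

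Then $\mathcal R_n(\mathcal F)\ge\Delta_n/16$. Indeed, with probability tending to one the process has at least $n$ points, and $n$ of them chosen at random form a sample from $f_G$. An estimator with smaller risk would give a test whose errors sum to at most $1/2+o(1)$. This contradicts (T2).

**Part (ii).** Let $k=\lceil L\rceil$ and $N_0=\lceil4r\rceil+1$. Take as nodes $1,4,\dots,k^2$ and $N_0+1$ fixed distinct points of $[0,1/2]$. The normalized divided difference
$$\pi=(-1)^{k+N_0}k!^2\sum_z\frac{\delta_z}{\prod_{z'\ne z}(z-z')}$$
annihilates the polynomials of degree at most $k$. Its masses at the fixed nodes are bounded. Since
$$\prod_{1\le l\le k,\ l\ne i}|i^2-l^2|=\frac{(k-i)!(k+i)!}{2i^2}\ge\frac{k!^2}{2i^2},$$
its mass at $i^2$ is $O(i^{-2N_0})$. Hence $\int(1+z^{4r})\,d|\pi|\le C$.

For $t>0$, we have $\int(t+z)^{-1}d\pi=k!^2/\prod_z(t+z)>0$. This is at least $c$ for $t\in[1,2]$. Moreover,
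$$\varphi(1+z)=\int_1^\infty(t-1)\Big(\frac1{t+z}-\frac1t+\frac z{t^2}\Big)dt .$$
So $\int\varphi(1+\vartheta z)\,d\pi$ is nonnegative for $\vartheta\in[0,1]$, and at least $c$ for $\vartheta=1$.

Let $j$ be the smallest integer with $K_j\ge4e^3nk$, and put $\epsilon=\delta^rK_j^{-\gamma}$. For $Q\in\mathcal D_j$, let $\chi_Q$ be the copy on $Q$ of a fixed smooth bump with values in $[0,1]$, equal to $1$ on the concentric cube of half the side. Under $\mu_\pm$, let $G=\sum_QZ_Q\chi_Q$. The $Z_Q$ are independent, with law $\epsilon\pi_\pm$ completed by an atom at $0$, where $\pi=\pi_+-\pi_-$ is the Jordan decomposition.

The means $h_\pm$ of $\int\varphi(1+G)$ satisfy $h_+-h_-\ge c\epsilon$, and the variances are $O(\epsilon/K_j)=o(\epsilon^2)$. By Chebyshev's inequality, with probability tending to one, $\sum_Q|Q|Z_Q^\nu\le C\epsilon$ for $\nu\in\{1,2,r\}$. On this event, $f_G\ge1/(1+C\epsilon)\ge a$. By (5.11), its Besov seminorm is at most $C\delta\le M$. By (5.12), $-H(f_G)=\int\varphi(1+G)+O(\epsilon^2)$. This gives (T1) with $\Delta_n=c\epsilon\asymp(nL)^{-\gamma}$.

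On $Q$, the likelihood ratio to the intensity $2n$ is $e^{-2nz\int\chi_Q}\prod_X(1+z\chi_Q(X))$ when $Z_Q=z$. Its coefficient of $z^N$ has $\mathbb L_1$ norm at most $(4n|Q|)^N/N!$. Since the first $k$ moments of the priors agree, the total variation distance is at most
$$CK_j\sum_{N>k}\frac{(4nk^2/K_j)^N}{N!}\le CK_je^{-2k}\to0 .$$
This is (T2).

**Part (iii).** *Parameters.* Put
$$v_j=\log(K_j\sqrt L/n),\qquad v_*=\sqrt{\tau(1-2\gamma)L/\gamma}.$$
Let $j_*$ be the smallest $j$ with $v_j\ge v_*$. Let $W=\lfloor L^{1/4}\rfloor$ if $q>r$, and $W=1$ otherwise. We use the levels $j_*\le j<j_*+W$.

For a large constant $D_0$, let $k_j$ be the smallest even integer not less than $(1-2\gamma)L/v_j+D_0$. Put
$$\epsilon_j=\delta^rW^{-r/q}L^{r/2}K_j^{-\gamma},\qquad\epsilon=\sum_j\epsilon_j=n^{-\gamma+o(1)}.$$
For large $n$ we have $k_j\asymp\sqrt L$, with constants independent of $D_0$. Also
$$\gamma v_j+\tau k_j=\kappa\sqrt L+\gamma(v_j-v_*)^2/v_j+O(1)=\kappa\sqrt L+O(1).$$
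Therefore
$$\sum_j\epsilon_j\rho^{k_j}k_j^{-2}\asymp n^{-\gamma}e^{-\kappa\sqrt L}L^\zeta.\tag{5.13}$$

*Trees of cubes.* Put $I=\lceil\log_2\sqrt L\rceil$ and $t_i=i(i+1)$ for $i\ge-1$. Call the cubes of $\mathcal D_{j_*-t_I}$ *roots*. Their volume $V$ satisfies $\log(nV)=-(1+o(1))v_*$. Independently, each root receives type $j$ with probability $\epsilon_j$, and is inactive otherwise.

In a root of type $j$, build a tree as follows. The root has generation $I$. The children of a cube of generation $i\ge1$ are its subcubes in $\mathcal D_{j-t_{i-1}}$ that do not touch its boundary; they have generation $i-1$. The cubes of generation $0$ are the *leaves*. They fill a fraction at least $\prod_{i\ge1}(1-2^{1-2i})^d>0$ of the root.

For $Q$ of generation $i$, choose a smooth $\chi_Q$ with values in $[0,1]$, supported inside $Q$, such that
$$\|\partial^\alpha\chi_Q\|_\infty\le C_\alpha2^{(j-t_{i-1})|\alpha|}.$$
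We require $\chi_Q=1$ on the children of $Q$ or, for a leaf, on the concentric cube of half the side.

*The priors.* Let $Z$ have all moments and an even characteristic function $\phi\ge0$ that vanishes outside $(-1,1)$. One may take for $\phi$ the normalized convolution square of a smooth, even, nonnegative bump.

In a root $Q^*$ of type $j$, write $k=k_j$. Draw $\theta$ uniformly on $[0,2\pi]$, and independent copies $Z_Q$ of $Z$ for the other cubes of the tree. Put $\xi_Q=2^{i+1}Z_Q/k$ in generation $i$. With $y(\cdot)$ as in (5.1), set
$$\Theta(x)=\theta+\sum_{Q\ne Q^*}\xi_Q\chi_Q(x),\qquad g=\chi_{Q^*}\cdot\big(y(\Theta)-1\big).$$
On inactive roots, $g=0$. Let $\Theta_Q$ be the value of $\Theta$ at the centre of a leaf $Q$. Under $\mu_\pm$, the law in each active root is reweighted by
$$\prod_{Q\text{ leaf}}(1\pm\cos k\Theta_Q).\tag{5.14}$$
The variable $Z_Q$ of a leaf occurs in only one factor. That factor integrates to $1$ in $Z_Q$, because $\phi(2)=0$. So (5.14) is a probability density. It leaves the joint law of the non-leaf variables unchanged, and at most doubles the marginal density of each $Z_Q$.

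Finally, put $G=(1-n^{-\gamma/2})g$.

*Membership in $\mathcal F_b$.* Telescoping along the tree gives $g=\sum_Qg_Q$, where
$$g_{Q^*}=\chi_{Q^*}\cdot(y(\theta)-1),\qquad g_Q=y(\theta'_Q+\xi_Q\chi_Q)-y(\theta'_Q).$$
Here $\theta'_Q$ is $\theta$ plus the sum of the $\xi_{Q'}$ over the strict non-root ancestors of $Q$. Set $Z_{Q^*}=0$. Since $2^I\asymp\sqrt L$, the chain rule gives, in generation $i$,
$$\|\partial^\alpha g_Q\|_\infty\le C2^iL^{-1/2}(1+|Z_Q|)^R\,2^{(j-t_{i-1})|\alpha|}\qquad(|\alpha|\le R).$$

Let $Y_{j,i}$ be the sum of $|Q|(1+|Z_Q|)^{Rr}$ over all cubes of type $j$ and generation $i$. It has mean $O(\epsilon_j)$ and variance $O(\epsilon_jV)$, and $V/\epsilon_j\le n^{-1/2}$. So, with probability tending to one, $Y_{j,i}\le C\epsilon_j$ for all $j,i$. On this event, (5.11) gives
$$2^{ls}\omega_R(g,2^{-l})_r\le C\delta\sum_i2^{i-st_{i-1}}\sum_jW^{-1/q}2^{-c|l-j+t_{i-1}|}.$$
By Young's inequality, the $\ell_q$ norm in $l$ is at most $C\delta\le M/2$.

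On the same event, the support of $g$ has measure $O(\epsilon)=o(n^{-\gamma/2})$. Since $a\le1+g\le b$, the factor $1-n^{-\gamma/2}$ leaves room for the normalization. Thus $f_G\in\mathcal F_b$. By (5.12),
$$-H(f_G)=\int\varphi(1+g)+O(n^{-\gamma/2}\epsilon).\tag{5.15}$$

*Separation.* By (5.1), $\log y(\theta)=\log\beta_0-2\sum_{h\ge1}(-\rho)^h\cos(h\theta)/h$. For even $k\ge2$, the coefficient of $\cos k\theta$ in $\varphi(y(\theta))$ is therefore
$$\alpha_k=2\beta_0\rho^k\Big(\frac1{k(k-1)}-\frac{\rho^2}{k(k+1)}\Big)\ge c\rho^kk^{-2}.$$
Outside the leaves, $g(x)$ has the same law under both priors. For $x$ in a leaf $Q$, the two means of $\varphi(1+g(x))$ differ by
$$2\,\mathbb E\big[\varphi(y(\Theta(x)))\cos k\Theta_Q\big]=\alpha_k\,\phi\big(2(1-\chi_Q(x))\big).$$
The expectation is under the unweighted law, and we averaged over $\theta$ first. The result is nonnegative, and equals $\alpha_k$ where $\chi_Q=1$.

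So the means $h_\pm$ of $\int\varphi(1+g)$ differ by at least a constant times (5.13), which is $n^{-\gamma+o(1)}$. By independence of the roots, the variances are $O(\epsilon V)=O(1/n)$. Together with (5.15) and $\gamma<1/2$, this proves (T1).

*Matching of moments.* In one root of type $j$, put
$$M_N(x_1,\dots,x_N)=(\mathbb E_+-\mathbb E_-)\prod_{h\le N}g(x_h),\qquad|M_N|\le2b^N.$$
We bound the volume of the support of $M_N$. Expand (5.14) and all the cosines. Then $M_N$ is a linear combination of unweighted expectations
$$\mathbb E\exp\Big(\mathrm i\sum_he_h\Theta(x_h)+\mathrm ik\sum_{Q\in S}\pm\Theta_Q\Big),\qquad e_h\in\{-1,0,1\},$$
where $S$ is a set of leaves of odd cardinality. Each expectation factorizes over $\theta$ and the $Z_Q$.

Consider a nonzero term with $N\le3k/2$. The factor of a leaf in $S$ vanishes unless this leaf contains more than $k/2$ of the points. So $S$ consists of a single leaf $Q_0$. Let $Q_i$ be its ancestor of generation $i$. The factor of $\theta$ forces $N\ge k$. For $i<I$, the factor of $Z_{Q_i}$ is
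$$\phi\Big(\frac{2^{i+1}}k\Big(\sum_he_h\chi_{Q_i}(x_h)\pm k\Big)\Big).$$
Hence $Q_i$ contains more than $k(1-2^{-i-1})$ points.

Put $\iota(x)=\min\{i:x\in Q_i\}$, and select $k$ points with the smallest values $\iota_1,\dots,\iota_k$. At most $k2^{-i}$ of these values are $\ge i$. Thus $\sum_h\iota_h\le k$, which leaves at most $4^k$ possible sequences. As $W\le2^I$, each of them satisfies
$$\prod_{h\le k}|Q_{\iota_h}|\le K_j^{-k}\,2^{dk(\sum_it_i2^{-i}+W2^{-I})}\le(C/K_j)^k .$$
There are at most $VK_j$ leaves. So $M_N=0$ for $N<k$, and for $k\le N\le3k/2$ the support of $M_N$ has volume at most
$$VK_j\binom Nk(C/K_j)^kV^{N-k}.$$
For larger $N$ we use the bound $V^N$. Since $nV\to0$,
$$\sum_N\frac{(2n)^N}{N!}\|M_N\|_2^2\le CVK_j\frac{(Cn/K_j)^k}{k!}+C(2b^2nV)^{3k/2}\le VK_jC^ke^{-kv_j}.\tag{5.16}$$
The last step uses $k\asymp\sqrt L$, $VK_j\ge1$ and $\log(nV)=-(1+o(1))v_j$.

*Distance between the mixtures.* On a root, take the Poisson law with intensity $2n$ as reference. The likelihood ratios of $G$ and $G'$ have inner product $\exp(2n\int GG')$. So, given the type $j$, (5.16) bounds the squared $\mathbb L_2$ distance between the two mixture densities.

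The unconditional mixture densities are at least $1-\epsilon$. Their squared Hellinger distance is therefore at most $C\epsilon^2$ times the maximum of (5.16) over $j$. Summing over the $1/V$ independent roots, the total squared Hellinger distance is at most
$$C\epsilon^2\max_jK_jC^{k_j}e^{-k_jv_j}\le\exp\big(C\sqrt L-D_0v_*\big).$$
Here we used $\epsilon^2K_j\le n^{1-2\gamma}e^{C\sqrt L}$ and $k_jv_j\ge(1-2\gamma)L+D_0v_*$. The constant $C$ does not depend on $D_0$, so the bound tends to zero when $D_0$ is large. This proves (T2), and (5.13) completes the proof. □

## References

[Aronow and Lopatto (2026)] Aronow P.M., Lopatto P., *Nearly-minimax variance estimation under rough random design*, arXiv:2607.13170.

[Birgé and Massart (1995)] Birgé L., Massart P., *Estimation of integral functionals of a density*, Ann. Statist. **23** (1995), 11–29.

[Cai and Low (2005)] Cai T.T., Low M.G., *Nonquadratic estimators of a quadratic functional*, Ann. Statist. **33** (2005), 2930–2956.

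[Catoni (2012)] Catoni O., *Challenging the empirical mean and empirical variance: a deviation study*, Ann. Inst. H. Poincaré Probab. Statist. **48** (2012), 1148–1185.

[Chesneau *et al.* (2017)] Chesneau C., Navarro F., Serea O.S., *A note on the adaptive estimation of the differential entropy by wavelet methods*, Comment. Math. Univ. Carolin. **58** (2017), DOI 10.14712/1213-7243.2015.191.

[DeVore and Popov (1988)] DeVore R.A., Popov V.A., *Interpolation of Besov spaces*, Trans. Amer. Math. Soc. **305** (1988), 397–414.

[Efromovich and Low (1996)] Efromovich S., Low M., *On optimal adaptive estimation of a quadratic functional*, Ann. Statist. **24** (1996), 1106–1125.

[Goldenshluger and Lepski (2011)] Goldenshluger A., Lepski O., *Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality*, Ann. Statist. **39** (2011), 1608–1632.

[Han *et al.* (2020)] Han Y., Jiao J., Weissman T., Wu Y., *Optimal rates of entropy estimation over Lipschitz balls*, Ann. Statist. **48** (2020), 3228–3250.

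[Jiao *et al.* (2015)] Jiao J., Venkat K., Han Y., Weissman T., *Minimax estimation of functionals of discrete distributions*, IEEE Trans. Inform. Theory **61** (2015), 2835–2885.

[Kerkyacharian and Picard (1996)] Kerkyacharian G., Picard D., *Estimating nonquadratic functionals of a density using Haar wavelets*, Ann. Statist. **24** (1996), 485–507.

[Laurent (1996)] Laurent B., *Efficient estimation of integral functionals of a density*, Ann. Statist. **24** (1996), 659–681.

[Lepski *et al.* (1999)] Lepski O., Nemirovski A., Spokoiny V., *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113** (1999), 221–253.

[Mukherjee *et al.* (2015)] Mukherjee R., Tchetgen Tchetgen E., Robins J., *Lepski's method and adaptive estimation of nonlinear integral functionals of density*, arXiv:1508.00249.

[Reitzner and Schulte (2013)] Reitzner M., Schulte M., *Central limit theorems for U-statistics of Poisson point processes*, Ann. Probab. **41** (2013), 3879–3909.

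[Szegő (1975)] Szegő G., *Orthogonal Polynomials*, fourth edition, Amer. Math. Soc., Providence, 1975.

[Wu and Yang (2016)] Wu Y., Yang P., *Minimax rates of entropy estimation on large alphabets via best polynomial approximation*, IEEE Trans. Inform. Theory **62** (2016), 3702–3720.
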